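\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{definition}[theorem]{Definition}

\begin{document}

\title{Tight Coverage Bounds for the DARPA Network Challenge as a Race}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
In the 2009 \emph{DARPA Network Challenge} a single prize went to the first team to locate ten balloons. Chitnis, Hajiaghayi,
Katz and Mukherjee asked whether risk-averse players in such an event form a group that covers much of the search area. Their
model has one balloon and leaves out the race between the groups, and their answer depends on the topology. We restore the race
and obtain tight answers that need no assumption on the topology.

There are $N$ players with arbitrary coverage sets and risk aversion factor $0<r<1$, and $k$ balloons are placed independently
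and uniformly in the covered area. Suppose no two groups want to merge. If groups may negotiate how to divide the prize, then
some group covers a $\frac{k}{k+\lambda}$-fraction of the area, where $\lambda=\frac{2^{1-r}-1}{2-2^{1-r}}$. This holds for
every race which awards the prize whenever some group covers all the balloons and in which merging does not lower a group's
chance of winning. The constant is optimal. If the prize must be divided equally, and the groups covering all the balloons win
in proportion to their speeds (which lie in $[1,N]$ and do not drop when members are added), then the worst-case fraction is
$\Theta_r\big(\frac{k}{k+\log N}\big)$. When all speeds are equal, a process of random merge proposals reaches the first
guarantee up to any fixed additive error in expected time $O(\log^2N)$, and the second up to a constant factor in expected time
$O_r(k\log^4N)$. Finally, we solve the open problem of Chitnis et al.\ in their own model: on $N$-vertex graphs, with
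defection to an empty group allowed, the worst-case fraction is $\Theta_r(1/\sqrt N)$.
\end{abstract}

\section{Introduction}

An agency that needs a large area searched quickly can offer a prize and let the public organize itself. The outcome then
depends on which teams form. If several objects have to be found, it is not enough that each of them is seen by somebody: the
people who see them must belong to the same team. A larger team is more likely to succeed, but each of its members receives
less. The agency would like to know whether self-interest alone produces a team that covers most of the area, and how long this
takes.

\medskip
\textbf{The DARPA Network Challenge:} In 2009 DARPA offered \$40,000 to the first team to report the positions of ten balloons
in the United States. A team from MIT succeeded within hours~\cite{pickard}. Chitnis, Hajiaghayi, Katz and
Mukherjee~\cite{chkm} modeled the formation of the teams as a game among risk-averse players, each of whom covers a fixed set.
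They proved that every equilibrium has a group covering a constant fraction of the space when the sets are equal intervals on
a line or neighborhoods in a regular graph. For unit balls in $\mathbb R^d$ their fraction is exponentially small in $d$. For
general graphs they showed that no constant is possible if players are forbidden to leave a group and work alone, and they
asked whether this restriction can be removed.

Two features of the event are absent from their analysis. First, there were ten balloons, while the model has one. Second, the
teams were racing. In~\cite{chkm} the chance of being first is treated as a common factor and dropped, so a place is worth the
same to a group whether or not a thousand rivals also cover it. We show that putting the race back changes the answer. A
crowded place is worth little, and so two groups that overlap only in crowded places still want to merge. This leads to
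guarantees for arbitrary coverage sets, and these guarantees improve with the number of balloons.

\medskip
\textbf{Related Work:} The closest work is~\cite{chkm}. From it we take the players, the utility function, the merge and defect
operations, and the idea of asking what an outsider could add to a richest group. Other studies of the
Challenge~\cite{cebrian,pickard} concern the contracts by which one team recruits its members.

Without the race, the game of~\cite{chkm} is a hedonic game with the common ranking property of Farrell and
Scotchmer~\cite{farrell}. Core stable partitions of such games can be worse than optimal by a factor equal to the number of
players~\cite{ck}. Submodular team values are studied in~\cite{cko}. Farrell and Scotchmer also observed that equal sharing
sorts people of different abilities into different partnerships, and our examples for equal shares use this effect. With the
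race, the value of a group depends on how the other players are grouped, so the game is in partition function
form~\cite{thrall}. Alliances in contests have a large literature~\cite{bloch,garfinkel}, in which the strength of a group
typically comes from the efforts of its members, with no overlapping territories. Two groups that merge may give up one of
their two chances to be first, as in the merger paradox of~\cite{salant}. There is also work on selfish agents who choose
\emph{where} to search and compete for the reward at each site~\cite{collet,kleinberg,ramaswamy}. It measures the area covered
by all agents together, whereas we measure the area covered by one group. We know of no earlier guarantee of the latter kind
for competing groups with arbitrary coverage sets.

\medskip
\textbf{Organization of the paper:} Section~\ref{sec:model} defines races, including the special cases of \emph{proportional}
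and \emph{fair} races. Section~\ref{sec:gain} proves a lemma used for both ways of sharing the prize. In
Section~\ref{sec:neg} the shares are negotiated. We show that in every race, every merge-stable partition has a group covering a
$\frac{k}{k+\lambda}$-fraction of the space, and that this constant is optimal. For $k=10$ and $r=\frac12$ the group covers more
than $93\%$ of the space, and it covers all ten balloons with probability more than $\frac12$. In Section~\ref{sec:equal} the
shares are equal, as in~\cite{chkm}, and the race is proportional. The worst-case fraction is then
$\Theta_r(\frac{k}{k+\log N})$, so on the order of $\log N$ balloons are necessary and sufficient for a constant guarantee.
Without the race, the worst-case fraction is $O_{r,k}(1/N)$ under either rule. Section~\ref{sec:time} bounds the time that random
merge proposals need to produce a large group in the fair race. Section~\ref{sec:graph} returns to the model of~\cite{chkm} and
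answers its open problem with a tight bound.

\section{Our Model}
\label{sec:model}

The space is a probability space $(\Omega,\mu)$, where $\mu$ is the normalized volume. There are $N\ge2$ players, and player $i$
covers a measurable set $A_i$. As in~\cite{chkm}, points covered by nobody are left out, so $\bigcup_iA_i=\Omega$. We assume
nothing else about these sets. The players form a partition $\Pi$ into \emph{groups}. A group $S$ covers
$A_S=\bigcup_{i\in S}A_i$, and its \emph{coverage} is $f_S=\mu(A_S)$. The \emph{placement} $x=(x_1,\dots,x_k)$ of the $k\ge1$
balloons has law $\mu^k$. A group $S$ is \emph{able} at $x$ if it covers all the balloons, that is, if $x\in A_S^k$.

\begin{definition}
A \textbf{race} gives, for each partition $\Pi$ and group $S\in\Pi$, the probability $w_\Pi(S,x)$, measurable in $x$, that $S$
wins at the placement $x$. We require two properties.
\begin{enumerate}
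\item[(R1)] Only able groups win. If some group is able at $x$, then $\sum_{S\in\Pi}w_\Pi(S,x)=1$.
\item[(R2)] If $\Pi'$ arises from $\Pi$ by merging $S$ and $T$, then
$w_{\Pi'}(S\cup T,x)\ge\max\{w_\Pi(S,x),w_\Pi(T,x)\}$.
\end{enumerate}
\end{definition}

For example, each player may need a finite random time to notice each balloon in his set, with the prize going to the group
that first knows all $k$ locations and ties broken uniformly. Another example arises if each able group reports after an
independent exponential delay, as follows.

\begin{definition}
In a \textbf{proportional race} each nonempty set $S$ of players has a speed $\nu(S)\in[1,N]$, with $\nu(S)\le\nu(S')$ for
$S\subseteq S'$. The winner is chosen among the able groups with probability proportional to speed. The \textbf{fair race} is
the case $\nu\equiv1$.
\end{definition}

Once $\Pi$ is fixed we write $w_S(x)=w_\Pi(S,x)$ and $p_S=\int w_S\,d\mu^k$. The symbols $w_{S\cup T}$ and $p_{S\cup T}$ refer
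to the partition obtained by merging $S$ and $T$. The \emph{uncontested} model sets $p_S=f_S^k$ for every group instead. It is
not a race, since these numbers may add up to more than one.

The prize is $M$, and the utility of an amount $z$ is $z^{1-r}$, where $0<r<1$. Player $i$ holds a share $\sigma_i\ge0$, and the
shares in each group add up to one. The expected utility of $i\in S$ is $p_S(\sigma_iM)^{1-r}$. The value of $M$ affects no
comparison, so we take $M=1$. With \emph{equal shares} only $\sigma_i=1/|S|$ is permitted. With \emph{negotiated shares} every
division is permitted. There are two operations.
\begin{enumerate}
\item Two groups may \emph{merge}. This is \emph{incentivized} if some permitted division strictly raises the expected utility
of every member of both. We then call the two groups \emph{partners}. No group is its own partner.
\item A player may \emph{defect} to another group, which may be empty. This is \emph{incentivized} if some permitted division
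strictly raises his expected utility and that of every member of the receiving group.
\end{enumerate}
A partition with its shares is \emph{merge-stable} if no merge is incentivized. Following~\cite{chkm}, it is a \emph{Nash
Equilibrium} if neither operation is incentivized. The model of~\cite{chkm} is the uncontested model with $k=1$ and equal shares.

Our guarantees in Sections~\ref{sec:neg}, \ref{sec:equal} and~\ref{sec:graph} hold for all merge-stable partitions. These include
every Nash Equilibrium and the end of every maximal sequence of incentivized merges. The matching examples are Nash Equilibria.
Throughout we put
\[
\beta=1-r,\qquad \theta=2^{\beta}-1\in(0,1),\qquad \lambda=\frac{\theta}{1-\theta}.
\]
The constants $C,C_0,C_1$ depend only on $r$, and $C$ may change from line to line.

\section{Bounds on the Total Gain from Merging}
\label{sec:gain}

For distinct groups $S$ and $T$, let $G_S(T)=p_{S\cup T}-p_S$ be the \emph{gain} that $T$ offers to $S$. A single gain can be
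tiny, because the places that $T$ adds may be crowded. We therefore add up the gains over many groups $T$. The crowding then
cancels, since each rival at a crowded place is also a candidate for a merge.

In a proportional race, let $\omega_T(y)=\nu(T)/\sum_{U\in\Pi:\,y\in A_U}\nu(U)$ for $y\in A_T$, and let $\omega_T(y)=0$
otherwise. The \emph{presence} of $T$ in a set $X$ is $\phi_T(X)=\int_X\omega_T\,d\mu$, and we write $\phi_T=\phi_T(\Omega)$.
Thus $\sum_{T\in\Pi}\phi_T(X)=\mu(X)$. We will use the following fact:
\begin{equation}\label{eq:point}
\text{if $x\in(A_S\cup A_T)^k$ and $y$ is a coordinate of $x$, then }\ w_{S\cup T}(x)\ge\max\{\omega_S(y),\omega_T(y)\}.
\end{equation}
Indeed, the merged group is able at $x$, it is at least as fast as $S$ and $T$, and each of its able rivals covers $y$.

\begin{lemma}\label{lem:gain}
Consider any race and any partition $\Pi$. Let $S$ be a group with $f_S>0$, let $0<\tau<1$, and let $\mathcal H\subseteq\Pi$
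satisfy $G_S(T)\le\tau p_T$ for all $T\in\mathcal H\setminus\{S\}$. Then:
\begin{enumerate}
\item[(a)] $\sum_{T\in\mathcal H}p_T\le f_S^k/(1-\tau)$.
\item[(b)] If $\mathcal H=\Pi$, then $1-f_S\le\frac{\tau}{1-\tau}\cdot\frac{f_S}{k}$.
\item[(c)] If the race is proportional, then
$\sum_{T\in\mathcal H}\phi_T(\Omega\setminus A_S)\le\frac{\tau}{1-\tau}\cdot\frac{f_S}{k}$.
\end{enumerate}
\end{lemma}
\begin{proof}
Put $P=\sum_{T\in\mathcal H}p_T$ and $D=\sum_{T\in\mathcal H\setminus\{S\}}G_S(T)$, so that $D\le\tau P$. We have
$w_{S\cup T}\ge w_S$ everywhere and $w_S=0$ outside $A_S^k$. Hence
\begin{equation}\label{eq:D}
D\ge\int_{\Omega^k\setminus A_S^k}\ \sum_{T\in\mathcal H\setminus\{S\}}w_{S\cup T}(x)\,d\mu^k(x).
\end{equation}
The placements in $A_S^k$ contribute at most $f_S^k$ to $P$. Since $w_{S\cup T}\ge w_T$, the other placements contribute at most
$D$. So $P\le f_S^k+\tau P$. This proves (a), and it also gives
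\begin{equation}\label{eq:Dupper}
D\le\frac{\tau}{1-\tau}\,f_S^k .
\end{equation}

Call $x$ a \emph{near miss} if exactly one of its coordinates, say $y$, lies outside $A_S$. The near misses have measure
$kf_S^{k-1}(1-f_S)$. Let $\mathcal H=\Pi$. We claim that the integrand in \eqref{eq:D} is at least one at every near miss. If
some group is able at $x$, then $\sum_{T\ne S}w_{S\cup T}(x)\ge\sum_{T\ne S}w_T(x)=1$. If no group is able, choose a group $T$
covering $y$. After the merge $S\cup T$ is the only able group, so $w_{S\cup T}(x)=1$. Thus $D\ge kf_S^{k-1}(1-f_S)$, and (b)
follows from \eqref{eq:Dupper}.

In a proportional race, $w_{S\cup T}(x)\ge\omega_T(y)$ at every near miss. This is \eqref{eq:point} if $y\in A_T$, and is trivial
otherwise. As $\phi_S(\Omega\setminus A_S)=0$, integration gives
$D\ge kf_S^{k-1}\sum_{T\in\mathcal H}\phi_T(\Omega\setminus A_S)$. Now (c) follows from \eqref{eq:Dupper}.
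\end{proof}

\section{The Negotiated Shares Case}
\label{sec:neg}

In this section we find the exact guarantee for negotiated shares. We first observe that whether two groups are partners does
not depend on their current shares. Let $q=1/\beta>1$.

\begin{lemma}\label{lem:neg}
With negotiated shares, $S$ and $T$ are partners if and only if $p_{S\cup T}^q>p_S^q+p_T^q$. If they are not partners and
$p_T\le p_S$, then $G_S(T)\le\theta p_T$.
\end{lemma}
\begin{proof}
A player $i\in S$ strictly prefers a new share $\sigma_i'$ in $S\cup T$ exactly when $\sigma_i'p_{S\cup T}^q>\sigma_ip_S^q$, and
similarly for $T$. Adding these inequalities shows that the condition is necessary. If the condition holds, give
$\sigma_i(p_S/p_{S\cup T})^q$ to each $i\in S$ and $\sigma_i(p_T/p_{S\cup T})^q$ to each $i\in T$. A positive amount is left over,
and dividing it equally makes everybody strictly better off.

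The function $t\mapsto(p_S^q+t^q)^{1/q}-p_S$ is convex. It equals $0$ at $t=0$ and $\theta p_S$ at $t=p_S$, so it is at most
$\theta t$ on $[0,p_S]$. Taking $t=p_T$ proves the second statement.
\end{proof}

\begin{theorem}\label{thm:neg}
In every race with negotiated shares, every merge-stable partition has a group $S$ with
\[
f_S\ge\frac{k}{k+\lambda}.
\]
In particular, $S$ covers all $k$ balloons with probability at least $(1+\lambda/k)^{-k}>e^{-\lambda}$.
\end{theorem}
\begin{proof}
Let $S$ maximize $p_S$. Some group has positive coverage, so (R1) gives $p_S>0$ and hence $f_S>0$. By Lemma~\ref{lem:neg} we may
apply Lemma~\ref{lem:gain}(b) with $\tau=\theta$. It gives $1-f_S\le\lambda f_S/k$.
\end{proof}

The theorem also holds if the players have different utility functions $u_i$, provided each is strictly increasing with
$u_i(0)=0$ and $u_i(tz)\ge t^{\beta}u_i(z)$ for $0\le t\le1$. The division constructed in Lemma~\ref{lem:neg} still makes
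everybody strictly better off, and only that direction of the lemma was used. We next show that the constant is optimal.

\begin{theorem}\label{thm:negtight}
Let $k\ge1$, $0<r<1$ and $\varepsilon>0$. For all large $N$ there are coverage sets for which the fair race has a Nash
Equilibrium, under either sharing rule, in which every group has coverage less than $\frac{k}{k+\lambda}+\varepsilon$.
\end{theorem}
\begin{proof}
Fix $c<1$ with $\frac{k}{k+\lambda}<c<\frac{k}{k+\lambda}+\varepsilon$, and put $z=k(1-c)/c$. Then $z<\lambda$. Let every player
cover a common core of measure $c$ and a private set of measure $\pi=(1-c)/N$. Consider the partition into singletons. A single
player and a merged pair win with probabilities
\[
p=\frac{c^k}{N}+(c+\pi)^k-c^k\qquad\text{and}\qquad p'=\frac{c^k}{N-1}+(c+2\pi)^k-c^k .
\]
As $N\to\infty$,
\[
\frac{p'}{p}\longrightarrow\frac{1+2z}{1+z}<1+\frac{\lambda}{1+\lambda}=2^{\beta}.
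\]
Under either rule a merge requires $p'>2^\beta p$, so none is incentivized for large $N$. A defection by a singleton is either
a merge or changes nothing. Finally, the coverage $c+\pi$ tends to $c$.
\end{proof}

Theorem~\ref{thm:neg} needs both risk aversion and the race. As $r\to0$ the optimal constant tends to zero. In the uncontested
model, the singletons above form a Nash Equilibrium under either rule as soon as $(1+\pi/c)^k\le2^\beta$. We may therefore take
$c=\pi k/(\beta\ln2)$, and then every group has coverage $O_r(k/N)$.

\section{The Equal Shares Case}
\label{sec:equal}

We now require equal shares, and we let the race be proportional. Put
\[
v_T=\frac{p_T}{|T|^{\beta}}\qquad\text{and}\qquad a_T=\frac{p_T}{|T|},\qquad\text{so that}\quad v_T=a_T|T|^r .
\]
Here $v_T$ is the expected utility of a member of $T$. A \emph{richest} group of a family is one that maximizes $v_T$. If $S$
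and $T$ are distinct, are not partners, and satisfy $v_T\le v_S$, then the merge does not help the members of $S$. Hence
\begin{equation}\label{eq:equal}
p_{S\cup T}\le p_S\Big(1+\frac{|T|}{|S|}\Big)^{\beta}\le p_S+\beta a_S|T| .
\end{equation}
From now on we fix $\tau=\sqrt\beta$ and $\eta=\ln(1/\tau)$. For such $S$ and $T$, inequality \eqref{eq:equal} shows that
\begin{equation}\label{eq:class}
a_T\ge\tau a_S\quad\Longrightarrow\quad G_S(T)\le\tau p_T .
\end{equation}

So one application of Lemma~\ref{lem:gain} handles only the groups whose value of $a_T$ is not much below $a_S$. We will apply
it to a sequence of groups, called anchors, with decreasing values of $a$. Counting each anchor separately would lose a factor
$k$. The main step is to show that consecutive anchors cover, on average, nearly the same set. It rests on the following lower
bound for the winning probability of a merged group.

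\begin{lemma}\label{lem:expand}
In a proportional race, let $S,T$ be distinct groups and let $g=\mu(A_S\cup A_T)$. If $X\subseteq A_S$ has measure $\delta>0$,
then
\[
p_{S\cup T}\ge\frac{k\,\phi_S(X)\,g^k}{g+k\delta}.
\]
\end{lemma}
\begin{proof}
Consider the placements in $(A_S\cup A_T)^k$ for which $i$ is the first index with $x_i\in X$. By \eqref{eq:point} they
contribute at least $(g-\delta)^{i-1}\phi_S(X)g^{k-i}$ to $p_{S\cup T}$. The sum over $i$ is
$\phi_S(X)\big(g^k-(g-\delta)^k\big)/\delta$. Now use $(1-u)^k\le1/(1+ku)$ with $u=\delta/g$.
\end{proof}

We state the next lemma for arbitrary partitions, since Section~\ref{sec:time} needs this. In a merge-stable partition there are
no partners, and the witnesses can be ignored.

\begin{lemma}\label{lem:main}
Consider a proportional race with equal shares, and any partition. Let $\mathcal F$ be a family of groups whose coverages lie in
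$(F/2,F]$. There are at most $C_0k\ln N$ groups of $\mathcal F$, called witnesses, such that the groups of $\mathcal F$ which
are not partners of any witness have total presence at most
\[
C_0F\Big(1+\frac{\ln N}{k}\Big).
\]
\end{lemma}
\begin{proof}
An able group wins with probability at least $1/N^2$. Therefore
\begin{equation}\label{eq:range}
f_T^k/N^3\le a_T\le f_T^k .
\end{equation}
So the numbers $\ln a_T$ for $T\in\mathcal F$ lie in an interval of length $L=k+3\ln N$. Represent $T$ by the point
$z_T=(\ln a_T,\,k\ln f_T)$, and let $\|\cdot\|$ be the $\ell_1$ norm on the plane.

\medskip\noindent\emph{Step 1: cells.}
Divide the plane into a grid of half-open cells of width $\eta$ and height $1$. The points $z_T$ meet at most $k+1$ rows, and by
\eqref{eq:range} they meet at most $C\ln N$ cells in each row. In each occupied cell, declare a richest group of $\mathcal F$ to
be a witness. Let $\mathcal F'$ consist of the groups of $\mathcal F$ that are not partners of any of these witnesses.

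Take a cell with witness $S$, and let $\mathcal H$ be the set of groups of $\mathcal F'$ in this cell. Each $T\in\mathcal H$
satisfies $v_T\le v_S$, $a_T\ge\tau a_S$ and $f_T^k\ge f_S^k/e$. So \eqref{eq:class} and Lemma~\ref{lem:gain}(a) give
$\sum_{T\in\mathcal H}p_T/f_T^k\le e/(1-\tau)$. Summing a geometric series in each direction of the grid, we obtain
\begin{equation}\label{eq:cells}
\sum_{T\in\mathcal F'}e^{-\|z_T-z\|/4}\,\frac{p_T}{f_T^k}\le C_1\qquad\text{for every }z\in\mathbb R^2 .
\end{equation}

\medskip\noindent\emph{Step 2: anchors.}
Start with the family $\mathcal F'$, and repeat the following for $j=1,2,\dots$ until nothing remains. Let the anchor $S_j$ be a
richest remaining group, and declare it a witness. Remove every remaining group $T$ that satisfies one of these conditions:
\begin{enumerate}
\item[(i)] $T$ is a partner of $S_j$;
\item[(ii)] $T$ is not a partner of $S_j$, and $a_T\ge\tau a_{S_j}$;
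\item[(iii)] $k\,\phi_T(\Omega\setminus A_{S_j})\le F\,e^{-\|z_T-z_{S_j}\|/4}\,p_T/f_T^k$.
\end{enumerate}
The anchor itself is removed by (ii), and $a_{S_{j+1}}<\tau a_{S_j}$. So the number $n$ of anchors is at most $1+L/\eta$. In
total there are at most $Ck\ln N$ witnesses.

By \eqref{eq:class} and Lemma~\ref{lem:gain}(c), the groups removed by (ii) in round $j$ have total presence at most
$\frac{\tau}{1-\tau}F/k$ outside $A_{S_j}$. By \eqref{eq:cells}, those removed by (iii) have total presence at most $C_1F/k$
outside $A_{S_j}$. Let $Y=\bigcup_jA_{S_j}$. A group of $\mathcal F$ that is not a partner of any witness is removed by (ii) or
(iii) in some round. The total presence of all such groups is therefore at most
\[
\mu(Y)+n\Big(\frac{\tau}{1-\tau}+C_1\Big)\frac Fk\ \le\ \mu(Y)+\frac{CFL}{k}.
\]
It remains to prove $\mu(Y)\le CFL/k$. This is clear if $n\le1$, so let $n\ge2$.

\medskip\noindent\emph{Step 3: consecutive anchors.}
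Write $f_j,p_j,a_j,z_j$ for the quantities belonging to $S_j$. For $1\le j<n$ put
\[
g_j=\mu(A_{S_j}\cup A_{S_{j+1}}),\qquad \xi_j=k\ln\frac{g_j}{f_j},\qquad t_j=\ln\frac{a_j}{a_{j+1}},\qquad
d_j=\|z_{j+1}-z_j\| .
\]
All of these are nonnegative. Since $g_j\le2F$, the measure $\delta_j$ of $A_{S_{j+1}}\setminus A_{S_j}$ satisfies
\begin{equation}\label{eq:delta}
\delta_j=g_j\big(1-e^{-\xi_j/k}\big)\le2F\xi_j/k .
\end{equation}

Let $2\le j<n$ and $X=A_{S_j}\setminus A_{S_{j-1}}$. The group $S_j$ was not removed by (iii) in round $j-1$, so
$k\phi_{S_j}(X)>Fe^{-d_{j-1}/4}p_j/f_j^k$. In particular $\mu(X)=\delta_{j-1}>0$. Lemma~\ref{lem:expand} and \eqref{eq:delta} give
\[
p_{S_j\cup S_{j+1}}\ge p_j\cdot\frac{e^{\xi_j-d_{j-1}/4}}{2(1+\xi_{j-1})}.
\]
On the other hand, $S_{j+1}$ is not a partner of $S_j$ and is not richer than $S_j$. From $v_T=a_T|T|^r$ we get
$|S_{j+1}|/|S_j|\le e^{t_j/r}$, and then \eqref{eq:equal} gives $p_{S_j\cup S_{j+1}}\le2e^{t_j/r}p_j$. We compare the two bounds,
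take logarithms, and use $\ln(4+4u)\le u/4+3$ for $u\ge0$. The result is
\begin{equation}\label{eq:rec}
\xi_j\le\frac{d_{j-1}}4+\frac{\xi_{j-1}}4+\frac{t_j}{r}+3\qquad(2\le j<n).
\end{equation}

\medskip\noindent\emph{Step 4: summing along the anchors.}
Let $\Xi=\sum_{j<n}\xi_j$ and $u_j=k\ln(f_{j+1}/f_j)$, so that $d_j=t_j+|u_j|$. By telescoping, $\sum t_j\le L$ and
$\sum u_j\ge-k$. Also $\max\{u_j,0\}\le\xi_j$, because $f_{j+1}\le g_j$. Since $|u|=2\max\{u,0\}-u$, it follows that
\[
\sum_{j<n}d_j\le L+k+2\Xi .
\]
We add up \eqref{eq:rec} and use $\xi_1\le k\ln4\le2k$ to obtain
\[
\Xi\le2k+\frac{L+k}{4}+\frac34\,\Xi+\frac Lr+3n .
\]
Hence $\Xi\le CL$. By \eqref{eq:delta}, $\mu(Y)\le F+\sum_{j<n}\delta_j\le F+2F\Xi/k\le CFL/k$.
\end{proof}

\begin{theorem}\label{thm:equal}
In every proportional race with equal shares, every merge-stable partition has a group of coverage at least
\[
\frac{1}{2C_0}\cdot\frac{k}{k+\ln N},
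\]
where $C_0$ depends only on $r$.
\end{theorem}
\begin{proof}
Let $F^*$ be the largest coverage of a group. For each $j\ge0$ apply Lemma~\ref{lem:main} to the groups with coverage in
$(2^{-j-1}F^*,2^{-j}F^*]$. There are no partners, and groups of coverage zero have presence zero. Hence
$1=\sum_T\phi_T\le2C_0F^*(1+\frac{\ln N}{k})$.
\end{proof}

The next theorem shows that this bound has the right order in $k$ and $N$ simultaneously.

\begin{theorem}$[\star]$\footnote{A $\star$ marks a statement that is proved in the Appendix.}\label{thm:equaltight}
For all $k\ge1$ and $N\ge2$ there are disjoint coverage intervals on a line such that every race with equal shares has a Nash
Equilibrium in which each group has coverage at most $C\frac{k}{k+\ln N}$.
\end{theorem}

For one balloon and the fair race, the logarithm appears even with intervals of equal length. Let $B=\lceil1+1/\theta\rceil$, take
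$\ell$ disjoint intervals of equal length, and let $B^j$ players cover the $j$-th one. Suppose all players stay alone. Any merged
pair wins with probability at most $\frac{B}{B-1}\le2^\beta$ times that of its richer member, so this is a Nash Equilibrium. Each
group has coverage $1/\ell=O_r(1/\log N)$. Thus, although the race greatly improves the worst case over all topologies, the
constant guarantee of~\cite{chkm} for the line does not survive it.

\section{The Time Needed to Form a Large Group}
\label{sec:time}

A sequence of merges can have length $N-1$, which is too slow for an urgent search. In this section we let the groups act in
parallel, and we assume that the race is fair. If $m(y)$ is the number of groups covering $y$, then
$\phi_S=\int_{A_S}d\mu/m$.

\begin{definition}
In the \textbf{proposal process} every current group has an independent Poisson clock of rate one. When its clock rings, the
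group draws a point $y$ from $\mu$ and contacts a uniformly random group covering $y$. If the two groups are partners, they merge
at once. There are no defections.
\end{definition}

Each group sends one proposal per unit of time on average, though it may receive many. Partners $S$ and $T$ merge at rate
$\phi_S+\phi_T$. When the coverage sets are disjoint and all proposals are accepted, this is the additive
coalescent~\cite{aldous}.

Define the \emph{cost} of merging $S$ and $T$ to be $\min\{\phi_S,\phi_T\}$, evaluated just before the merge. The next lemma adapts
the familiar union-by-size charging argument to overlapping sets.

\begin{lemma}$[\star]$\label{lem:cost}
In the fair race, every sequence of merges has total cost $O(\log^2N)$, with an absolute constant.
\end{lemma}

Under either sharing rule the partition determines which groups are partners. Let $\rho(\Pi)$ be the sum of $\phi_S\phi_T$ over
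all unordered pairs of partners.

\begin{lemma}\label{lem:hit}
Suppose $\rho(\Pi)\ge\rho_0>0$ for every partition $\Pi$ in which all coverages are less than $F$. Then, from any starting
partition, the proposal process produces a group of coverage at least $F$ in expected time $O(\rho_0^{-1}\log^2N)$.
\end{lemma}
\begin{proof}
Consider a partition $\Pi$ in which all coverages are less than $F$, and let $R>0$ be the total rate of merges in it. The expected
time to the next merge is $1/R$. The expected cost of that merge is
\[
\frac1R\sum_{\{S,T\}\text{ partners}}(\phi_S+\phi_T)\min\{\phi_S,\phi_T\}\ \ge\ \frac{\rho(\Pi)}R\ \ge\ \frac{\rho_0}{R}.
\]
We sum over the at most $N-1$ merges made until coverage $F$ is reached. The expected time is at most the expected total cost
divided by $\rho_0$, and Lemma~\ref{lem:cost} applies.
\end{proof}

\begin{theorem}\label{thm:time}
Run the proposal process for the fair race, with any coverage sets and any starting partition.
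\begin{enumerate}
\item[(a)] With negotiated shares and $0<\varepsilon<1$, a group of coverage at least $\frac{k}{k+\lambda}-\varepsilon$ appears in
expected time $O(\varepsilon^{-2}\log^2N)$. The implied constant is absolute.
\item[(b)] With equal shares, a group of coverage at least $\frac1{8C_0}\cdot\frac{k}{k+\ln N}$ appears in expected time
$O_r(k\log^4N)$.
\end{enumerate}
\end{theorem}
\begin{proof}
In each case we take a partition in which all coverages are below the stated value, bound $\rho$ from below, and apply
Lemma~\ref{lem:hit}.

(a) List the groups of positive coverage as $S_1,S_2,\dots$ in order of decreasing winning probability. Let
$\Phi_i=\sum_{j\le i}\phi_{S_j}$ and $\Phi_0=0$. Fix $i$, and let $\mathcal H$ consist of $S_i$ and the later groups that are not
its partners. By Lemmas~\ref{lem:neg} and~\ref{lem:gain}(c), the total presence of $\mathcal H$ is at most
$f_{S_i}(1+\lambda/k)\le1-\varepsilon$. So the later partners of $S_i$ have total presence at least $\varepsilon-\Phi_{i-1}$.
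Therefore
\[
\rho\ge\sum_i\phi_{S_i}\max\{\varepsilon-\Phi_{i-1},0\}\ge\int_0^\varepsilon(\varepsilon-u)\,du=\frac{\varepsilon^2}{2}.
\]

(b) Put $Q=C_0k\ln N\cdot\lceil\log_2(4N)\rceil$. Call a group \emph{popular} if its partners have total presence more than
$1/(4Q)$. The popular groups have total presence at most $8Q\rho$. The groups of coverage at most $1/(4N)$ have total presence at
most $\frac14$. Let $F^*$ be the largest coverage. Divide all the other groups into families according to the intervals
$(2^{-j-1}F^*,2^{-j}F^*]$, and apply Lemma~\ref{lem:main} to each family. At most $\lceil\log_2(4N)\rceil$ families are nonempty,
so there are at most $Q$ witnesses. No witness is popular, so their partners have total presence at most $\frac14$. Altogether,
\[
1\le8Q\rho+\frac14+\frac14+2C_0F^*\Big(1+\frac{\ln N}{k}\Big)\le8Q\rho+\frac34 .
\]
Hence $\rho\ge1/(32Q)$.
\end{proof}

The process can need time $\Omega(\log N)$ to reach any fixed positive coverage. Start from $N$ singletons with disjoint sets of
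equal measure, and let $Z=\sum_Sf_S^2$. The drift of $Z$ is at most $\sum_{\{S,T\}}2f_Sf_T(f_S+f_T)\le2Z$. So the expectation of
$Z$ at time $t$ is at most $e^{2t}/N$, and Markov's inequality gives the claim.

\section{The Graph Case without a Race}
\label{sec:graph}

We now work in the model of~\cite{chkm}: it is uncontested, there is one balloon, and shares are equal. The players are the $N$
vertices of a graph, each covers his closed neighborhood, and $p_S=|A_S|/N$. Chitnis et al.\ asked whether all groups of a Nash
Equilibrium can cover a vanishing fraction of the vertices when defection to an empty group is allowed. We show that they can,
and that the worst case is of order $\sqrt N$ vertices. The lower bound also extends their constant guarantee from regular graphs
of bounded degree to all graphs of bounded degree.

\begin{theorem}\label{thm:graphlower}
In this model, let the graph have maximum degree $\Delta$. Every merge-stable partition has a group covering at least
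$\max\big\{\frac{r^2N}{4(\Delta+1)},\,\frac r2\sqrt N\big\}$ vertices.
\end{theorem}
\begin{proof}
Let $K=\max_T|A_T|$. Since $T\subseteq A_T$, each group belongs to exactly one of the classes
\[
\mathcal H_h=\{T:\ \tau^{-h}\le|A_T|/|T|<\tau^{-h-1}\},\qquad h=0,1,2,\dots
\]
Let $S$ be a richest group of a nonempty class $\mathcal H_h$. The derivation of \eqref{eq:class} used only the definition of an
incentivized merge, so it applies here. It gives $|A_T\setminus A_S|\le\tau|A_T|$ for every $T\in\mathcal H_h$. Hence
$|A_T\cap A_S|\ge(1-\tau)\tau^{-h}|T|$. Each vertex is covered by at most $\Delta+1$ groups, and so
\[
(1-\tau)\tau^{-h}\sum_{T\in\mathcal H_h}|T|\le\sum_{T\in\mathcal H_h}|A_T\cap A_S|\le(\Delta+1)K .
\]
Multiplying by $\tau^h$ and summing over $h$ gives $(1-\tau)^2N\le(\Delta+1)K$. Both bounds follow, because
$1-\tau=1-\sqrt{1-r}\ge r/2$ and $\Delta+1\le K$.
\end{proof}

For the matching example let $b=\lceil1/\theta\rceil$ and $t\ge2$. The graph $H_t$ contains a clique of $bt$ \textbf{hubs}, divided
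into $t$ blocks of size $b$. It also contains $t^2$ \textbf{scouts}, arranged in $t$ rows and $t$ columns. A scout in column $j$ is
adjacent to the hubs of block $j$ and to nothing else. Thus $N=t^2+bt$.

\begin{theorem}\label{thm:graphupper}
In this model, the partition of $H_t$ into single hubs and rows of scouts is a Nash Equilibrium, with defection to an empty group
allowed. Every group covers $(b+1)t\le(b+1)\sqrt N$ vertices.
\end{theorem}
\begin{proof}
Every group covers all the hubs and exactly $t$ scouts, which makes $K=(b+1)t$ vertices. We multiply all utilities by $N$. A hub
then has utility $K$, and a scout has utility $K/t^\beta$. Any two groups together cover at most
$K+t\le(1+\theta)K=2^\beta K$ vertices.

If an operation puts a hub together with other players, his utility is at most $2^\beta K/2^\beta=K$, so he does not gain. If two
rows merge, the utility is at most $2^\beta K/(2t)^\beta=K/t^\beta$, so they do not gain. A scout who joins another row adds only
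himself to its coverage. By concavity,
\[
\Big(1+\frac1t\Big)^{\beta}\ge1+\frac\theta t\ge1+\frac1K,
\]
so the receiving row does not gain. Finally, a scout who leaves to work alone has utility $b+1\le(b+1)t^r=K/t^\beta$.
\end{proof}

\section{Conclusions and Open Problems}

We have shown that when risk-averse groups race for a single prize, coverage can be guaranteed with no assumption on the topology.
For independently placed balloons, the guarantee at merge-stable partitions is exactly $\frac{k}{k+\lambda}$ with negotiated
shares. It is of order $\frac{k}{k+\log N}$ with equal shares in a proportional race. So a host who cannot control where the
players live has two ways to secure a group covering a constant fraction of the area: allow the teams to divide the prize freely,
or require on the order of $\log N$ balloons. The second way concerns coverage only. We have proved a constant probability of
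finding all the balloons just for negotiated shares.

Several questions remain. Does Theorem~\ref{thm:equal} hold for every race satisfying (R1) and (R2)? Can the times in
Theorem~\ref{thm:time} be reduced to $O(\log N)$, and what happens if players may defect while the process runs? Merge-stable
partitions always exist, but we have not determined which races also have a partition that resists all defections.

\appendix

\section{Omitted Proofs from Sections~\ref{sec:equal} and~\ref{sec:time}}

\paragraph{Proof of Theorem~\ref{thm:equaltight}}

\begin{proof}
Let $B=\lceil2^{k/\beta}\rceil$ and $\ell=\max\{1,\lfloor\log_BN\rfloor\}$. Form groups $S_1,\dots,S_\ell$ of sizes
$s_1,\dots,s_\ell$, where $s_j=B^{j-1}$ for $j<\ell$ and $S_\ell$ contains all the other players. If $\ell\ge2$ then
$s_\ell\ge B^\ell-B^{\ell-1}\ge B^{\ell-1}$. Hence $s_j\ge Bs_i$ whenever $i<j$. Divide $[0,1)$ into $\ell$ equal intervals, and
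divide the $j$-th of them equally among the members of $S_j$. The coverage sets are disjoint, so in any partition at most one
group is able. By (R1), every group $S$ of every partition has $p_S=f_S^k$. Put $p_0=\ell^{-k}$. A member of $S_i$ has utility
$p_0/s_i^\beta$.

Let $i<j$. Suppose $S_i$ merges with $S_j$, or a member of $S_i$ defects to $S_j$. The utility in the new group is at most
$2^kp_0/s_j^\beta\le p_0/s_i^\beta$, so nobody from $S_i$ gains. Suppose instead that a member of $S_j$ defects to $S_i$. Since
$2^u\ge u/\ln2$ for $u>0$, we have $k/B\le\beta\ln2$. The winning probability of $S_i$ is therefore multiplied by
\[
\Big(1+\frac1{s_j}\Big)^k\le e^{k/(Bs_i)}\le2^{\beta/s_i}\le\Big(1+\frac1{s_i}\Big)^{\beta},
\]
and the members of $S_i$ do not gain. A member of any group $S_j$ who leaves to work alone gets $p_0/s_j^k\le p_0/s_j^\beta$. So
the partition is a Nash Equilibrium.

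Every group has coverage $1/\ell$. We have $\ln B\le2k/\beta$ and $\ell\ge\max\{1,\frac12\log_BN\}$, which gives
$1/\ell\le C\frac{k}{k+\ln N}$.
\end{proof}

\paragraph{Proof of Lemma~\ref{lem:cost}}

\begin{proof}
A merge never increases $m(y)$. Hence the presence of the group containing a given player never decreases. Consider a merge of $S$
and $T$, named so that $\phi_T\le\phi_S$. Its cost is $\phi_T$. Let $o=\int_{A_S\cap A_T}d\mu/m$, evaluated before the merge. The
new group has presence at least $\phi_S+\phi_T-o$. We distinguish three kinds of merges.

The merges with $\phi_T\le1/N$ have total cost at most one, since there are fewer than $N$ merges.

Next consider the merges with $o\ge\phi_T/2$. Whenever $y\in A_S\cap A_T$, the merge lowers $m(y)$ by one. So the sum of $o$ over
all merges is at most $\sum_{m=2}^N1/m\le\ln N$. These merges therefore cost at most $2\ln N$ in total.

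In each remaining merge $\phi_T>1/N$, and the new group has presence at least $\frac32\phi_T$. Presence never exceeds one, so a
given player belongs to $T$ in at most $\log_{3/2}N$ such merges. For each of these merges, charge $1/m(y)$ to every point
$y\in A_T$. The integral of the charge is the cost.

Fix $y$ and an integer $h\ge0$. The merges that start with $2^h\le m(y)<2^{h+1}$ are consecutive. Just before the first of them,
choose one representative player from each of the fewer than $2^{h+1}$ groups covering $y$. Every later group that covers $y$
contains a representative. So during this period $y$ is charged at most $2^{h+1}\log_{3/2}N$ times, and each charge is at most
$2^{-h}$. There are at most $1+\log_2N$ values of $h$. The total charge to $y$ is thus at most $2(1+\log_2N)\log_{3/2}N$, and
integrating over $y$ completes the proof.
\end{proof}

\end{document}
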